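\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand\labelenumi{(\roman{enumi})}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hV}{\widehat{V_1}}
\newcommand{\hg}[1]{\widehat{\nabla V_{#1}}}

\title{A Half-Step Proof of Convergence for\\
Anytime Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Mestres,
Marzabal and Cort\'es for RL-SGF, a constrained reinforcement learning
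algorithm whose update solves a convex program built from sampled
episodes. The original argument solves this program by duality and
tracks how its multiplier reacts to sampling error. We ask instead
whether half of the exact step is feasible for the sampled program.
Either answer bounds the length of the exact step. The proof uses no
multipliers, optimality conditions or constraint qualification, and it
keeps the original stepsize range, number of iterations and batch size.
We correct two details of the original statement, the value of one
constant and a missing expectation, and show by example that both
corrections are necessary. We also revisit the accompanying safety
guarantee.
\end{abstract}

\section{Introduction}

An agent that learns by interacting with a physical system has to run
each of its intermediate policies on that system. Its safety constraints
therefore matter throughout training. Reinforcement Learning-based Safe
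Gradient Flow (RL-SGF), due to \citet{MMC25a}, addresses this by
minimizing a quadratic model of the objective subject to a quadratic
model of the constraint. Both models are estimated from episodes, so the
feasible set of each update is random. Controlling the effect of this
randomness is the laborious part of the convergence analysis, and it is
the part that we simplify.

\smallskip\textsc{Literature Review:}
We limit the discussion to work that bears on the proof, and refer to
\citet{Alt99} for constrained Markov decision processes. With exact data,
RL-SGF is an instance of the moving balls method of \citet{AST10}.
Related stochastic methods sample the objective \citep{BDL22} or, in the
convex case, project onto the ball associated with a randomly drawn
constraint \citep{SN24}.

We know of three convergence analyses for RL-SGF and its variants.
\citet{MMC25a} obtain the update in closed form by duality, and compare
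the exact and sampled multipliers through a case analysis with a dozen
auxiliary constants. \citet{MMC25b} treat off-policy data and several
constraints, using regularity results for parametric programs and
stochastic approximation. The most recent analysis is
\citet[Proposition~3]{MGS26}, whose bound involves an exact penalty
function, a multiplier bound and the inverse radius of the feasible ball.
It covers biased estimates and recovery from infeasibility, which we do
not study. It also requires a compact set of iterates and a smaller
stepsize. For $k$ iterations with $N$ unbiased samples each, it bounds the
mean squared residual by $O(1/k+1/\sqrt N)$, whereas the original
statement calls for $O(1/k+1/N)$. All three analyses assume a constraint
qualification.

\smallskip\textsc{Statement of Contributions:}
We prove the main result of \citet{MMC25a}, their convergence
guarantee,\footnote{This is Proposition~6 in the short version of that
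paper, whose numbering we follow, and Proposition~7 in the version with
proofs.} from an identity for the value of a quadratic model at half a
step. Lemma~\ref{lem:half} applies the identity to the sampled step and to
the exact step, and Proposition~\ref{prop:conv} adds up the resulting
inequalities. The summation is the standard one for minibatch methods
\citep{GLZ16}, and the original proof uses it too. The saving is that we
neither solve the two programs nor estimate the distance between their
solutions. As a result, Slater's condition and both nondegeneracy
hypotheses of the original statement can be dropped.
Proposition~\ref{prop:event} derives from the same lemma a version in which
the hypotheses hold only on some runs. Section~\ref{sec:example} justifies
our two corrections to the statement. For completeness, we also prove the
safety guarantee, with a sample bound that is at least as good as the
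printed one for $d\geq2$ parameters and slightly worse for $d=1$. Beyond
elementary analysis and probability, we use only the two classical
inequalities stated next.

\section{Notation}

We write $[k]=\{1,\dots,k\}$ and $[x]_+=\max\{x,0\}$. The norm
$\norm{\cdot}$ is Euclidean, and $\mathbf 1_{\Ec}$ is the indicator of an
event $\Ec$. If $f:\real^d\to\real$ has an $L_f$-Lipschitz gradient, then
\citep[Lemma~1.2.3]{Nes18}
\begin{equation}\label{eq:descent}
  f(\theta+y)\leq f(\theta)+\nabla f(\theta)^\top y+\tfrac{L_f}{2}\norm{y}^2 .
\end{equation}
If $Z$ is the average of $N$ independent variables with values in
$[-\sigma,\sigma]$, then \citep{Hoe63}
\begin{equation}\label{eq:hoeffding}
  \E\, e^{\lambda(Z-\E Z)}\leq e^{\lambda^2\sigma^2/(2N)}
  \qquad\text{for all }\lambda\in\real .
\end{equation}

\section{Problem Statement}

Consider a Markov decision process with reward $R_0$, safety cost $R_1$,
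horizon $T$, discount factor $\gamma\in(0,1)$ and a fixed initial
distribution. Each parameter $\theta\in\real^d$ specifies a policy
$\pi_\theta(\cdot|s)$, given as a density with respect to a fixed measure
on the actions. Let $\E_\theta$ denote expectation over an episode
$(s_0,a_0,\dots,s_T,a_T,s_{T+1})$ of this policy, and put
\[
  R_{q,t}=R_q(s_t,a_t,s_{t+1}),\qquad
  J_q=(-1)^{q+1}\sum_{t=0}^T\gamma^tR_{q,t},\qquad
  V_q(\theta)=\E_\theta J_q,\qquad q\in\{0,1\}.
\]
The problem is to minimize $V_0(\theta)$ subject to $V_1(\theta)\leq0$. A
parameter that meets the constraint is \emph{safe}. The two assumptions of
\citet{MMC25a} are in force throughout.

\begin{assumption}[Bounded rewards]\label{as:reward}
There are constants $B_0,B_1>0$ with $|R_q|<B_q$ for $q\in\{0,1\}$.
\end{assumption}

\begin{assumption}[Smooth policies]\label{as:policy}
The densities $\pi_\theta(a|s)$ are positive. There are constants
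$L,\tilde B>0$ such that, for all $a$ and $s$, the gradient
$\nabla_\theta\log\pi_\theta(a|s)$ exists, is $L$-Lipschitz in $\theta$,
and has all its coordinates in $[-\tilde B,\tilde B]$.
\end{assumption}

The gradients $\nabla V_q$ then exist and are Lipschitz
(Lemma~\ref{lem:gradient} in the appendix). We let $L_q>0$ be any
Lipschitz constant of $\nabla V_q$, and fix $\alpha>0$ and a stepsize
$0<h<\min\{1/\alpha,1/L_0,1/L_1\}$.

\section{RL-SGF: Estimates and Update Laws}

Choose a baseline function $b$ on the states with $|b|\leq\hat B$. To an
episode of $\pi_\theta$ we associate
\[
  \psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad
  G_q=(-1)^{q+1}\sum_{t=0}^T\gamma^t\psi_t
      \sum_{t'=t}^T\bigl(\gamma^{t'-t}R_{q,t'}-b(s_t)\bigr).
\]
The return $J_q$ and each coordinate of $G_q$ are bounded in absolute
value by, respectively,
\[
  \tilde\sigma_q=B_q\frac{1-\gamma^{T+1}}{1-\gamma},\qquad
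  \bar\sigma_q=\tilde B\sum_{t=0}^T\gamma^t
      \sum_{t'=t}^T\bigl(B_q\gamma^{t'-t}+\hat B\bigr).
\]
In particular, $|V_q|\leq\tilde\sigma_q$. The estimates $\hV(\theta)$ and
$\hg q(\theta)$ are the averages of $J_1$ and $G_q$ over $N$ independent
episodes. We omit the argument $\theta$ when it is clear, and denote the
gradient errors by $w_q=\norm{\hg q-\nabla V_q}$.

\begin{lemma}[Errors of the estimates]\label{lem:errors}
Fix $\theta\in\real^d$ and $N\geq1$.
\begin{enumerate}
\item $\E w_q^2\leq d\bar\sigma_q^2/N$ for $q\in\{0,1\}$, and
  $\E(\hV-V_1)^2\leq\tilde\sigma_1^2/N$.
\item If $\hV\leq0$ almost surely, then $V_1\leq0$ and
  $\E[\hV-V_1/2]_+\leq\tilde\sigma_1/(2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have $\E J_1=V_1$ by definition and $\E G_q=\nabla V_q$ by
Lemma~\ref{lem:gradient}. The average of $N$ independent copies of a
random vector $X$ has mean squared error at most $\E\norm{X}^2/N$.

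(ii): Almost surely $J_1\leq0$, since otherwise all $N$ returns would be
positive with positive probability. Hence $V_1\leq0$ and
$\E J_1^2\leq\tilde\sigma_1|V_1|$. The claim is immediate if $V_1=0$. If
$V_1<0$, the error $z=\hV-V_1$ satisfies
$[\hV-V_1/2]_+=[z-|V_1|/2]_+\leq z^2/(2|V_1|)$ and
$\E z^2\leq\tilde\sigma_1|V_1|/N$.
\end{proof}

The exact and sampled models at $\theta$, as functions of the step $y$, are
\[
  Q_q(y)=\nabla V_q^\top y+\frac{\norm y^2}{2h},\qquad
  \hat Q_q(y)=\hg q^\top y+\frac{\norm y^2}{2h}.
\]
They differ by at most $w_q\norm y$. For a number $\ell$, define
\begin{align}
  v(\ell)&=\arg\min\{Q_0(y):\ \alpha h\ell+Q_1(y)\leq0\},\label{eq:exact}\\
  \hat v&=\arg\min\{\hat Q_0(y):\ \alpha h\hV+\hat Q_1(y)\leq0\}.
  \label{eq:sampled}
\end{align}
By strong convexity, each program has a unique solution whenever it is
feasible. Otherwise we set the step to zero, a convention that plays no
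role in the proofs. The exact and sampled update laws are
\[
  p(\theta)=\theta+v(V_1(\theta)),\qquad \hat p(\theta)=\theta+\hat v .
\]
Given $\theta_1$ and batch sizes $N_1,\dots,N_k$, RL-SGF draws $N_i$ fresh
episodes of $\pi_{\theta_i}$ and sets $\theta_{i+1}=\hat p(\theta_i)$ for
each $i\in[k]$. Lemma~\ref{lem:errors} therefore applies conditionally on
$\theta_i$. A subscript $i$ marks a quantity evaluated at iteration $i$.
As in \citet{MMC25a}, stationarity is measured by the \emph{residual}
$\norm{p(\theta)-\theta}$.

\section{Safety and Convergence of RL-SGF}

We begin with safety. The argument follows \citet[Proposition~5]{MMC25a},
with its two cases merged and a different tail bound. The convergence
proof does not depend on it.

\begin{proposition}[Safety]\label{prop:safety}
For $i\in[k]$ and $\delta\in(0,1)$, let
\begin{align*}
  \hat M_i&=\frac{-(1-\alpha h)\hV(\theta_i)
     +\frac12(\frac1h-L_1)\norm{\hat v_i}^2}{1+\norm{\hat v_i}},\\
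  \nu_i&=\max\Bigl\{\tilde\sigma_1\sqrt{2\log(1/\delta)/N_i},\
     \bar\sigma_1\sqrt{2d\log(2/\delta)/N_i}\Bigr\}.
\end{align*}
Let $\Cc_i$ be the event that \eqref{eq:sampled} is feasible at $\theta_i$
and $\hat M_i\geq\nu_i$. Then
$\Prob(\Cc_i\cap\{V_1(\theta_{i+1})>0\})\leq2\delta$. In particular, if
$\Cc_i$ holds almost surely, then $\theta_{i+1}$ is safe with probability
at least $1-2\delta$.
\end{proposition}

\begin{proof}
Condition on $\theta_i$. On $\Cc_i$, inequality \eqref{eq:descent} and the
constraint in \eqref{eq:sampled} give
\[
  V_1(\theta_{i+1})
  \leq V_1-\alpha h\hV+w_1\norm{\hat v}
       -\tfrac12\bigl(\tfrac1h-L_1\bigr)\norm{\hat v}^2
  \leq(V_1-\hV-\nu_i)+(w_1-\nu_i)\norm{\hat v}.
\]
An unsafe update thus requires $V_1-\hV>\nu_i$ or $w_1>\nu_i$. By
\eqref{eq:hoeffding} and Markov's inequality, the first event has
probability at most $e^{-N_i\nu_i^2/(2\tilde\sigma_1^2)}\leq\delta$. For
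the second we use the hyperbolic cosine, as in \citet{Pin94}. Let
$z_1,\dots,z_d$ be the coordinates of $\hg1-\nabla V_1$. The function
$x\mapsto\cosh(\lambda\sqrt x)$ has a power series with nonnegative
coefficients, so it is convex for $x\geq0$. With \eqref{eq:hoeffding}, this
gives
\[
  \E\cosh(\lambda w_1)\leq\frac1d\sum_{l=1}^d\E\cosh(\lambda\sqrt d\,z_l)
  \leq e^{\lambda^2d\bar\sigma_1^2/(2N_i)} .
\]
Markov's inequality with $\lambda=N_i\nu_i/(d\bar\sigma_1^2)$ yields
$\Prob(w_1>\nu_i)\leq2e^{-N_i\nu_i^2/(2d\bar\sigma_1^2)}\leq\delta$.
\end{proof}

Each of the two cases in the original statement implies
$\hat M_i>\nu_i$ with $\log(d/\delta)$ in place of $\log(2/\delta)$, so
both are covered for $d\geq2$. For $d=1$ we do not recover the printed
$\log(1/\delta)$, which was obtained from the two-sided Hoeffding bound
without its factor~$2$. A union bound over $i$ gives the guarantee over a
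finite horizon.

We turn to convergence. Expanding either side shows that each model
$Q\in\{Q_0,Q_1,\hat Q_0,\hat Q_1\}$ satisfies
\begin{equation}\label{eq:half}
  Q(y/2)=\frac{Q(y)}2-\frac{\norm y^2}{8h}.
\end{equation}
Halving a step thus creates slack that is quadratic in its length, while
a gradient error uses up only a linear amount. The next lemma, which is
deterministic, exploits this.

\begin{lemma}[Half-step inequalities]\label{lem:half}
Fix $\theta$ and suppose that $\hV\leq0$. Let $D=-\hat Q_0(\hat v)$ be the
decrease predicted by the sampled model. Then
\begin{enumerate}
\item $\norm{\hat v}^2\leq4hD$;
\item $D\leq2\bigl(V_0(\theta)-V_0(\hat p(\theta))\bigr)+4hw_0^2$;
\item $\norm{v(\ell)}^2\leq
  16h\bigl(D+hw_0^2+hw_1^2+\alpha h[\hV-\ell/2]_+\bigr)$
  for every $\ell\leq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Both $0$ and $\hat v$ are feasible for the convex program
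\eqref{eq:sampled}, and hence so is $\hat v/2$. By \eqref{eq:half},
$-D\leq\hat Q_0(\hat v/2)=-D/2-\norm{\hat v}^2/(8h)$. This proves (i), and
also that $D\geq0$.

(ii): By \eqref{eq:descent}, the bound $L_0<1/h$ and (i),
\[
  V_0(\hat p(\theta))-V_0(\theta)\leq Q_0(\hat v)
  \leq-D+w_0\norm{\hat v}\leq-D+2w_0\sqrt{hD}\leq-D/2+2hw_0^2 .
\]

(iii): Write $v=v(\ell)$. Both $0$ and $v$ are feasible for
\eqref{eq:exact}, so $Q_0(v)\leq0$ and $Q_1(v)\leq-\alpha h\ell$. For
$q\in\{0,1\}$, identity \eqref{eq:half} and the inequality
$w_q\norm v/2\leq\norm v^2/(16h)+hw_q^2$ give
\begin{equation}\label{eq:test}
  \hat Q_q(v/2)\leq Q_q(v/2)+\frac{w_q\norm v}2
  \leq\frac{Q_q(v)}2-\frac{\norm v^2}{16h}+hw_q^2 .
\end{equation}
If $v/2$ is feasible for \eqref{eq:sampled}, then $\hat Q_0(v/2)\geq-D$,
and \eqref{eq:test} with $q=0$ gives $\norm v^2/(16h)\leq D+hw_0^2$. If it
is not, then $\hat Q_1(v/2)>-\alpha h\hV$, and \eqref{eq:test} with $q=1$
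gives $\norm v^2/(16h)\leq\alpha h(\hV-\ell/2)+hw_1^2$.
\end{proof}

\begin{remark}[Connection with methods of centers]
The proof of (iii) uses the fact that a trial point is either infeasible
or no better than the minimizer. This classical alternative underlies
methods of centers \citep{Pol97}. For a proximal method, rates that need no
constraint qualification were obtained by \citet{JG22}. As in that work, a
qualification is still needed to pass from a small residual to an
approximate KKT point.\hfill$\bullet$
\end{remark}

The main result follows by summation.

\begin{proposition}[Convergence]\label{prop:conv}
Let $M_p>0$ and $K_p\geq0$ be arbitrary, and set
\[
  \bar M_p=32hM_p+8h^2\bigl(12+\alpha/\tilde\sigma_1\bigr).
\]
Given $\epsilon^*>0$, suppose that
\begin{enumerate}
\item $\epsilon>0$ satisfies
  $\sqrt{\bar M_p\epsilon}+hK_p\epsilon\leq\epsilon^*$;
\item $k\geq2\tilde\sigma_0/(M_p\epsilon)$;
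\item $\hV(\theta_i)\leq0$ almost surely, for all $i\in[k]$;
\item $N_i\geq
  \max\{d\bar\sigma_0^2,d\bar\sigma_1^2,\tilde\sigma_1^2\}/\epsilon$
  for all $i\in[k]$.
\end{enumerate}
Then there is $j\in[k]$ such that
\[
  \E\norm{\hat p(\theta_j)-\theta_j}^2\leq\bar M_p\epsilon
  \qquad\text{and}\qquad
  \E\norm{p(\theta_j)-\theta_j}^2\leq\bar M_p\epsilon .
\]
In particular, $\E\norm{\hat p(\theta_j)-\theta_j}\leq\sqrt{\bar M_p\epsilon}$
and $\E\norm{p(\theta_j)-\theta_j}\leq\epsilon^*$.
\end{proposition}

\begin{proof}
Summing Lemma~\ref{lem:half}(ii) over the iterations and using
$|V_0|\leq\tilde\sigma_0$, we get
\begin{equation}\label{eq:sum}
  \sum_{i=1}^kD_i\leq4\tilde\sigma_0+4h\sum_{i=1}^kw_{0,i}^2 .
\end{equation}
Lemma~\ref{lem:errors}(i) and the bound on $N_i$ give
$\E w_{q,i}^2\leq\epsilon$. Hence some $j\in[k]$ satisfies
\[
  \E D_j\leq4\tilde\sigma_0/k+4h\epsilon\leq(2M_p+4h)\epsilon .
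\]
The first claim now follows from Lemma~\ref{lem:half}(i). By
Lemma~\ref{lem:errors}(ii), $V_1(\theta_j)\leq0$ almost surely and
$\E[\hV(\theta_j)-V_1(\theta_j)/2]_+\leq\epsilon/(2\tilde\sigma_1)$.
Lemma~\ref{lem:half}(iii) with $\ell=V_1(\theta_j)$ then gives
\[
  \E\norm{p(\theta_j)-\theta_j}^2
  \leq16h\Bigl(2M_p+6h+\frac{\alpha h}{2\tilde\sigma_1}\Bigr)\epsilon
  =\bar M_p\epsilon .
\]
The last two claims follow from Jensen's inequality and hypothesis~(i).
\end{proof}

The original statement \citep[Proposition~6]{MMC25a} asserts the existence
of constants $M_p$, $\bar M_p$, $K_p$ for which the last two claims hold.
Besides (i)--(iv), it assumes Slater's condition for both programs, and
positive lower bounds along the run on
\[
  A_\theta=\norm{\nabla V_1(\theta)}^2-2\alpha V_1(\theta)
\]
and on its sampled counterpart $\hat A_\theta$. We need none of these.
Since $M_p$ and $K_p$ are arbitrary, they may be given their original
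values. Our conclusion differs in the value of $\bar M_p$, and in the
expectation in the last claim, which the original omits by treating
$\theta_j$ as nonrandom. Section~\ref{sec:example} shows that the printed
statement fails on both points. The original proof also takes (iv) to give
mean squared errors of $\epsilon^2$, although it gives only $\epsilon$. The
proof above shows that the stated batch size suffices nevertheless.

Requiring (iii) almost surely is restrictive: as the proof of
Lemma~\ref{lem:errors}(ii) shows, it excludes episodes of positive cost.
One may prefer to read the original hypotheses as a description of the
runs to which the guarantee applies. Lemma~\ref{lem:half} covers this
reading as well, with the other natural choice of $\ell$.

\begin{proposition}[Convergence on admissible runs]\label{prop:event}
Let $\eta_A>0$, and let $\Ec$ be the event that $\hV(\theta_i)\leq0$ and
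$A_{\theta_i}\geq\eta_A$ for all $i\in[k]$. Then
Proposition~\ref{prop:conv} holds without hypothesis~(iii), with
$\bar M_p=64hM_p+8h^2(24+\alpha^2/\eta_A)$ and with each expectation
$\E[\,\cdot\,]$ replaced by $\E[\mathbf 1_{\Ec}\,\cdot\,]$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:sum} holds on $\Ec$, so
$\E[\mathbf 1_{\Ec}D_j]\leq(2M_p+4h)\epsilon$ for some $j$. The first claim
follows from Lemma~\ref{lem:half}(i). At $\theta_j$,
Lemma~\ref{lem:half}(iii) with $\ell=\hV\leq0$ gives
\[
  \E\bigl[\mathbf 1_{\Ec}\norm{v(\hV)}^2\bigr]\leq16h(2M_p+6h)\epsilon .
\]
It remains to change $\ell$ from $\hV$ to $V_1$. Completing squares, as in
\citet{AST10}, shows that $v(\ell)$ is the point nearest to
$-h\nabla V_0$ in the ball with center $-h\nabla V_1$ and radius
$h(\norm{\nabla V_1}^2-2\alpha\ell)^{1/2}$. A change of radius moves this
point along a ray from the center, by at most the change of radius. Since
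$|\sqrt x-\sqrt{x'}|\leq|x-x'|/\sqrt x$, on $\Ec$ we have
\[
  \norm{p(\theta_j)-\theta_j}\leq\norm{v(\hV)}
  +2\alpha h\,|\hV-V_1|/\sqrt{\eta_A}.
\]
Square this, and use $(x+x')^2\leq2x^2+2x'^2$ and
$\E(\hV-V_1)^2\leq\epsilon$, to obtain the second claim. Jensen's
inequality again gives the last two.
\end{proof}

\section{A Counterexample to the Printed Statement}\label{sec:example}

A single family of problems shows that both corrections are needed.

\smallskip\noindent\textbf{Environment:}
There is one state, the actions are $a\in[0,2\pi)$, and $T=1$,
$\gamma=1/2$. For a scale $\kappa\in(0,1]$, let
$R_0=\kappa[\sin a]_+$, $R_1=-\kappa$ and $B_0=B_1=2\kappa$.

\smallskip\noindent\textbf{Policy:}
Let $d=1$ and $\pi_\theta(a)\propto e^{\cos(a-\theta)}$. Then
$\psi_t=\sin(a_t-\theta)$, and Assumption~\ref{as:policy} holds with
$L=\tilde B=1$. Take $b=0$, $\hat B=0$, $\alpha=\kappa$ and $\theta_1=0$.
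Fix values of $L_0,L_1,h$ that are admissible for $\kappa=1$, and hence for
all $\kappa\leq1$. On every run $\hV=V_1=-3\kappa/2$. The zero step is
therefore strictly feasible for both programs, and $A_\theta$ and
$\hat A_\theta$ are at least $\eta_A=3\kappa^2$. Thus all the original
hypotheses on the run hold.

\smallskip\noindent\textbf{The expectation cannot be omitted:}
Take $\kappa=1$. We have $V_0'(0)=-\frac32\E_0\bigl([\sin a_0]_+^2\bigr)<0$,
so $p(0)\neq0$. For any $k$ and any batch sizes, there is a positive
probability that every sampled action lies in $(\pi,2\pi)$. In that case
$\hg0$ vanishes at each iteration, and all the iterates equal $0$. For
$\epsilon^*<|p(0)|$, the bound $|p(\theta_j)-\theta_j|\leq\epsilon^*$ then
fails for every $j$.

\smallskip\noindent\textbf{The printed $\bar M_p$ is too small:}
For $d=1$, the original footnote defining the constants amounts to
\[
  \bar M_p=\frac{2h(\bar\sigma_0+M_u\bar\sigma_1)}{1/h-L_0/2},\qquad
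  M_u=\frac{M_A+(\bar\sigma_0+\bar\sigma_1)\sqrt{M_A}}{\eta_A},\qquad
  M_A=\bar\sigma_1^2+2\alpha\tilde\sigma_1 .
\]
Here $M_u$ does not depend on $\kappa$, so $\bar M_p$ is proportional to
$\kappa$. Take $N_i=1$ and
$\epsilon=2\max\{\bar\sigma_0^2,\bar\sigma_1^2,\tilde\sigma_1^2\}$, which is
proportional to $\kappa^2$, and choose $\epsilon^*$ and $k$ large enough for
hypotheses (i) and (ii). The asserted bound $\sqrt{\bar M_p\epsilon}$ is
then proportional to $\kappa^{3/2}$.

On the other hand, for $\kappa=1$ the estimate $\hg1$ is bounded, so the
feasible set of \eqref{eq:sampled} always contains a fixed interval
$[-r,r]$ with $r>0$. Hence $|\hat v|\geq\min\{r,h|\hg0|\}$. The expectation
of this minimum is continuous and periodic in $\theta$. It is also
positive, because $\hg0=-\sin(a_0-\theta)\sin a_0$ when $a_0<\pi<a_1$. It
is therefore at least some $c>0$ for all $\theta$. For a given $\theta$ and
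episode, the step at scale $\kappa$ is $\kappa$ times the step at scale~$1$.
Consequently $\E|\hat p(\theta_j)-\theta_j|\geq c\kappa$ for every $j$,
which exceeds the asserted bound when $\kappa$ is small.

\section{Conclusions}

We have derived the convergence of RL-SGF by testing half steps in the
sampled program and summing the predicted decreases. This replaces the
duality and multiplier calculations of the original proof, and it
justifies the batch size that was originally stated. The argument uses the
hypothesis that the estimated constraint values are nonpositive. We leave
open whether the rate $O(1/k+1/N)$ persists on runs that violate it.

\appendix
\section{Gradients of the value functions}

The following facts are standard \citep{Gly90,ZKZB20}. We prove them to
keep the paper self-contained.

\begin{lemma}[Gradient formula and smoothness]\label{lem:gradient}
Let $q\in\{0,1\}$ and $C=(T+1)\sqrt d\,\tilde B$. Then
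$\nabla V_q(\theta)=\E_\theta G_q$, and $\nabla V_q$ is Lipschitz with
constant $\tilde\sigma_q\bigl((T+1)L+C^2\bigr)$.
\end{lemma}

\begin{proof}
Let $S_\theta=\sum_{t=0}^T\psi_t$, so that $\norm{S_\theta}\leq C$. Relative
to the law of an episode at $\theta=0$, the law at $\theta$ has density
$\rho_\theta=\prod_t\pi_\theta(a_t|s_t)/\pi_0(a_t|s_t)\leq e^{C\norm\theta}$,
and $\nabla\rho_\theta=\rho_\theta S_\theta$. By dominated convergence,
\begin{equation}\label{eq:score}
  \nabla\E_\theta f=\E_\theta[fS_\theta]
\end{equation}
for every bounded measurable function $f$ of the episode. In particular,
$\nabla V_q=\E_\theta[J_qS_\theta]$. The same argument for a single action,
with $f=1$, gives $\E_\theta[\psi_t\mid s_0,a_0,\dots,s_t]=0$. Every term of
\[
  J_qS_\theta-G_q=(-1)^{q+1}\sum_{t=0}^T\psi_t
  \Bigl(\sum_{t'<t}\gamma^{t'}R_{q,t'}+(T-t+1)\gamma^tb(s_t)\Bigr)
\]
thus has mean zero, which proves the gradient formula.

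By \eqref{eq:score}, the map $\theta\mapsto\E_\theta f$ is Lipschitz with
constant $C\sup|f|$. Taking inner products with unit vectors extends this
to vector-valued $f$. Finally,
\[
  \nabla V_q(\theta)-\nabla V_q(\theta')
  =\E_\theta[J_q(S_\theta-S_{\theta'})]
  +\bigl(\E_\theta[J_qS_{\theta'}]-\E_{\theta'}[J_qS_{\theta'}]\bigr),
\]
and the two terms have norms at most
$\tilde\sigma_q(T+1)L\norm{\theta-\theta'}$ and
$\tilde\sigma_qC^2\norm{\theta-\theta'}$, respectively.
\end{proof}

\end{document}
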